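\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\uF}{\underline{F}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
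\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\begin{document}
\title{Inertia Accelerates Stochastic PALM:\\ Sharp Convergence Rates for iSPALM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inertial stochastic proximal alternating linearized minimization algorithm (iSPALM) of Hertrich and Steidl converges linearly under a global error bound with constant $\mu$. Their theorem requires inertial parameters below $\frac12$ and shows no gain from inertia. For general variance-reduced gradient estimators, the known rates of stochastic PALM methods are governed by $L+\sqrt V$, where $L$ is the smoothness constant and $V$ the variance constant of the estimator.

We prove that on $\ell$-weakly convex problems iSPALM converges for every inertial parameter in $[\frac12,1)$, and that it can be faster there. With an unbiased estimator of decay rate $\rho$ and $1/\mu\le\ell\le L$, it gains one digit of accuracy every $O\big(1/\rho+\mu L+\mu(V\ell)^{1/3}\big)$ iterations. This covers every smooth nonconvex coupling term combined with convex regularizers. A matching lower bound shows that no choice of constant parameters does better, and that inertial parameters up to $\frac12$ need $\Omega(\mu\sqrt V)$ iterations. The upper bound extends to the SARAH estimator and, for bounded estimators, to Stiefel constraints. It also has a counterpart without the error bound.
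\end{abstract}

%---------------------------------------
\section{Introduction}
%---------------------------------------

Many models in imaging and machine learning couple two blocks of variables through a smooth function and penalize each block by a nonsmooth one. A standard solver for them is the proximal alternating linearized minimization algorithm (PALM) of Bolte, Sabach and Teboulle \cite{BST2014}. Pock and Sabach \cite{PS2016} added inertial steps (iPALM), and Driggs et al.\ \cite{DTLDS2020} replaced the gradients by variance-reduced estimators (SPRING). Hertrich and Steidl \cite{HS2020} combined both ideas in iSPALM. They proved that the expected squared distance of the subdifferential to zero, averaged over $T$ iterations, is $O(1/T)$. Their main theorem states that the function values converge linearly under a global error bound.

Two questions were left open in \cite{HS2020}. First, although iSPALM was the fastest method in the experiments, the authors could not prove a better rate than without inertia \cite[Remark~4.5]{HS2020}. Second, their inertial parameter $\alpha$ has to stay below $\frac12$ even for convex regularizers, where iPALM admits all $\alpha<1$ \cite[Section~7.1]{HS2020}.

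To describe what is known, let $L$ be the Lipschitz constant of the gradient of the coupling term and $V$ the variance constant of the estimator, see Definition~\ref{def:ivr}. The step size of SPRING is of order $1/(L+\sqrt V)$, and this quantity governs its rates. For a sum of $n$ terms and the SARAH estimator \cite{NLST2017}, it leads to a factor $\sqrt n$ in the complexity. The same factor appears for cyclic block methods \cite{CSWD2023} and for the momentum scheme in \cite{WJZLT2018}. The two-step inertial extension of iSPALM by Guo, Zhao and Dong \cite{GZD2023} keeps both the step size of SPRING and the threshold $\frac12$. Other recent work, such as \cite{Z2026}, concerns the convergence of the iterates under the Kurdyka--{\L}ojasiewicz property. We know of no result in which inertia improves the rate of a stochastic PALM method.

Here we answer both questions for $\ell$-weakly convex objectives. If the regularizers are convex, this is no additional restriction, since one can take $\ell=L$. For every unbiased variance-reduced estimator and $\ell\le L$ we show that an inertial parameter close to one replaces
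\[
L+\sqrt V\qquad\text{by}\qquad L+(V\ell)^{1/3}
\]
in the sublinear rate and in the linear rate. In the latter, $\ell$ is taken at least as large as the reciprocal of the error bound constant. We then prove that this linear rate is the best one that iSPALM can achieve with constant parameters, up to an absolute factor and for all values of the problem constants. Moreover, for $\alpha\le\frac12$ the term $\sqrt V$ cannot be avoided. Thus the two questions are linked: the acceleration takes place only outside the parameter range of \cite{HS2020}. We also obtain an acceleration for the biased SARAH estimator. For finite sums, the gain over the known bounds for stochastic PALM methods reaches a factor $\sqrt n$.

Acceleration is well known for variance-reduced methods which update all variables at once. Closest in spirit is the work of Driggs, Ehrhardt and Sch\"onlieb \cite{DES2022}, who accelerate a class of estimators by linear coupling when every summand is convex. We borrow their condition on the bias. For convex and weakly convex sums of nonconvex terms, double-loop methods built around SVRG, such as Katyusha~X \cite{A2018}, attain the lower bounds of Zhou and Gu \cite{ZG2019} up to logarithms. For small $\ell$ their oracle complexity is lower than ours. Our results concern iSPALM itself, with its alternating updates and a general estimator.

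The upper bounds start from the Lyapunov function of \cite{PS2016}. We measure progress by the Moreau envelope, as Davis and Drusvyatskiy \cite{DD2019} did for stochastic model-based methods and Mai and Johansson \cite{MJ2020} for momentum methods. One of the lower bounds adapts the roots-of-unity cycles which Goujaud, Taylor and Dieuleveut \cite{GTD2025} found for the heavy-ball method. Another one uses a decaying spiral on a nonconvex function. For the heavy-ball method on strongly convex functions, decaying spirals appear in \cite{H2026}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:alg} recalls iSPALM and its gradient estimators. The improved rates are proved in Section~\ref{sec:conv} and their sharpness in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

%---------------------------------------
\section{Preliminaries}\label{sec:prelim}
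%---------------------------------------

Let $\mathcal X=\mathcal X_1\times\mathcal X_2$ be a product of finite-dimensional Euclidean spaces. We minimize
\[
F(x)=H(x_1,x_2)+f(x_1)+g(x_2),\qquad \uF\coloneqq\inf F>-\infty,
\]
where $f,g$ are proper, lower semicontinuous and bounded from below, and $\nabla H$ is $L$-Lipschitz continuous with $L>0$. We write $\partial F$ for the limiting subdifferential \cite{RW98} and
\[
\prox_\tau^f(x)\coloneqq\argmin_y\big\{f(y)+\tfrac\tau2\|y-x\|^2\big\},\qquad \tau>0 .
\]
This set is nonempty, and for each of its elements $y$ the vector $\tau(x-y)$ is a regular subgradient of $f$ at $y$. We call $F$ \emph{$\ell$-weakly convex} if $F+\frac\ell2\|\cdot\|^2$ is convex. The \emph{global error bound} of \cite{HS2020} is
\begin{equation}\label{eq:eb}
F(x)-\uF\le\mu\,\dist(0,\partial F(x))^2\qquad\text{for all }x\in\mathcal X .
\end{equation}
The gap between $F$ and its Moreau envelope is denoted by
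\[
\Gamma_\sigma(x)\coloneqq F(x)-\min_y\big\{F(y)+\tfrac\sigma2\|y-x\|^2\big\}\ge0,\qquad\sigma>0 .
\]

\begin{Lemma}\label{lem:gap}
If \eqref{eq:eb} holds, then $F(x)-\uF\le(2+8\mu\sigma)\,\Gamma_\sigma(x)$ whenever $F(x)<\infty$.
\end{Lemma}

\begin{proof}
Take $y\in\prox^F_{2\sigma}(x)$ and put $A\coloneqq F(y)-\uF+\sigma\|y-x\|^2\le F(x)-\uF$. Since $2\sigma(x-y)\in\partial F(y)$, the error bound gives $A\le(4\mu\sigma^2+\sigma)\|y-x\|^2$. Hence
\[
F(x)-\uF-\Gamma_\sigma(x)\le A-\tfrac\sigma2\|y-x\|^2\le\big(1-\tfrac1{2+8\mu\sigma}\big)A\le\big(1-\tfrac1{2+8\mu\sigma}\big)(F(x)-\uF).\qedhere
\]
\end{proof}

The letters $c,C$ denote positive absolute constants which may change from line to line. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute as well.

%---------------------------------------
\section{iSPALM and Its Gradient Estimators}\label{sec:alg}
%---------------------------------------

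\subsection{iSPALM}

Algorithm~\ref{alg:ispalm} is the method of \cite{HS2020} with constant parameters $\alpha$ and $\tau$. The symbol $\tilde\nabla$ stands for a gradient estimator. With exact gradients we obtain iPALM.

\begin{algorithm}[!ht]
\caption{iSPALM}\label{alg:ispalm}
\begin{algorithmic}
\State Input: $x^{-1}=x^0$ with $F(x^0)<\infty$, parameters $\alpha\in[0,1)$, $\beta_i^k\in[0,1]$, $\tau>0$.
\For{$k=0,1,\dots$}
\State $y_i^k=x_i^k+\alpha(x_i^k-x_i^{k-1})$ and $z_i^k=x_i^k+\beta_i^k(x_i^k-x_i^{k-1})$ for $i=1,2$
\State $x_1^{k+1}\in\prox_\tau^f\big(y_1^k-\frac1\tau\tilde\nabla_{x_1}H(P_1^k)\big)$, where $P_1^k=(z_1^k,x_2^k)$
\State $x_2^{k+1}\in\prox_\tau^g\big(y_2^k-\frac1\tau\tilde\nabla_{x_2}H(P_2^k)\big)$, where $P_2^k=(x_1^{k+1},z_2^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

We abbreviate
\[
\gamma\coloneqq1-\alpha,\qquad d^k\coloneqq x^k-x^{k-1},\qquad e^k\coloneqq\big(\tilde\nabla_{x_i}H(P_i^k)-\nabla_{x_i}H(P_i^k)\big)_{i=1,2},
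\]
with $d^{-1}=d^0=0$. Let $\E_k$ be the expectation conditioned on everything that happens before iteration $k$. We always assume that the proximal points are selected measurably and that $\|x^k\|^2$, $\|e^k\|^2$ and $F(x^k)$ are integrable. This is automatic if each iteration has finitely many outcomes.

The optimality conditions of the two proximal steps say that
\begin{equation}\label{eq:v}
v^{k+1}\coloneqq-\alpha\tau(d^{k+1}-d^k)-\gamma\tau d^{k+1}+r^k-e^k\in\partial F(x^{k+1}),
\end{equation}
where $r_i^k\coloneqq\nabla_{x_i}H(x^{k+1})-\nabla_{x_i}H(P_i^k)$. From $\|r_i^k\|\le L(\|d^{k+1}\|+\beta_i^k\|d_i^k\|)$ we get
\begin{equation}\label{eq:r}
\|r^k\|\le L\big(\sqrt2\,\|d^{k+1}\|+\max(\beta_1^k,\beta_2^k)\,\|d^k\|\big).
\end{equation}

\subsection{Gradient Estimators}

The first part of the next definition consists of conditions (i) and (ii) of \cite[Definition~4.6]{HS2020}. The second part is the bias condition of \cite[Definition~1]{DES2022}.

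\begin{Definition}[Inertial Variance Reduction and Memory]\label{def:ivr}
Put $D_k\coloneqq\E_k\|d^{k+1}\|^2+\|d^k\|^2+\|d^{k-1}\|^2$. An estimator is \emph{inertial variance-reduced} with constants $V_1,V_\Upsilon\ge0$ and $\rho\in(0,1]$ if for every run of the algorithm there are adapted, integrable random variables $\Upsilon_k\ge0$ with
\[
\E_k\|e^k\|^2\le\Upsilon_k+V_1D_k,\qquad\E_k\Upsilon_{k+1}\le(1-\rho)\Upsilon_k+V_\Upsilon D_k,\qquad k\ge0.
\]
It has \emph{memory} $\vartheta\in[0,1)$ if $\E_ke^k=\vartheta e^{k-1}$ for all $k\ge1$, and it is \emph{unbiased} if $\vartheta=0$. We set
\[
V\coloneqq V_1+\frac{V_\Upsilon}{\rho},\qquad W\coloneqq\frac{V}{(1-\vartheta)^2},\qquad\hat e^k\coloneqq\frac{e^k}{1-\vartheta}.
\]
\end{Definition}

The usual estimators have these properties. Bounds of the following type are standard, cf.\ \cite{DES2022,DTLDS2020,HS2020}. Appendix~\ref{app:est} recalls the estimators and verifies the constants.

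\begin{Proposition}\label{prop:est}
Let $H=\frac1n\sum_{j=1}^nh_j$ with $\frac1n\sum_j\|\nabla h_j(x)-\nabla h_j(y)\|^2\le M^2\|x-y\|^2$ for all $x,y$. Let the two blocks be sampled independently, starting from a full gradient. Then one can take $L=M$, $\Upsilon_0=0$ and
\begin{enumerate}[(i)]
\item $\vartheta=0$, $\rho=\frac1{2n}$, $V\le54n^2M^2$ for SAGA \cite{DBL2014} and loopless SVRG \cite{KHR2020} with batch size one;
\item $\vartheta=1-\frac1p$, $\rho=\frac1p$, $V\le12pM^2/b$ for SARAH with batch size $b$ and refresh probability $\frac1p$.
\end{enumerate}
\end{Proposition}

%---------------------------------------
\section{Convergence Analysis for Large Inertia}\label{sec:conv}
%---------------------------------------

\subsection{Assumptions}

\begin{Assumption}[Curvature and Parameters]\label{ass:main}
The estimator is inertial variance-reduced with memory $\vartheta$, and there is $\ell>0$ such that the following holds.
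\begin{enumerate}[(i)]
\item Almost surely, for all $k\ge1$ and $y\in\mathcal X$,
\begin{equation}\label{eq:curv}
F(x^k)-F(y)\le\langle v^k,x^k-y\rangle+\tfrac\ell2\|x^k-y\|^2 .
\end{equation}
\item We have $\alpha\in[\frac12,1)$ and
\[
\gamma\tau\ge20L,\qquad\gamma^2\tau\ge\ell,\qquad\gamma\tau^2\ge216\,W .
\]
\end{enumerate}
\end{Assumption}

For each $\alpha\in[\frac12,1)$, part (ii) holds once $\tau$ is large enough. Part (i) holds in the following situations, whatever the parameters are. The second one is motivated by the orthogonality constraints of the proximal neural networks trained in \cite{HS2020}.

\begin{Lemma}\label{lem:curv}
\begin{enumerate}[(i)]
\item If $F$ is $\ell$-weakly convex, then \eqref{eq:curv} holds. For convex $f,g$ this applies with $\ell=L$.
\item Let $f,g$ be separable sums of convex functions and indicator functions of Stiefel manifolds $\{X:X^\tT X=I\}$. If the components of $\tilde\nabla_{x_i}H(P_i^k)$ belonging to the Stiefel variables have spectral norm at most $B$, then \eqref{eq:curv} holds with $\ell=L+B$.
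\end{enumerate}
\end{Lemma}

\begin{proof}
Part (i) is the subgradient inequality. For (ii), consider one Stiefel variable $X$ with estimated gradient $G$. Then $X^{k+1}$ is a projection of $U\coloneqq(1+\alpha)X^k-\alpha X^{k-1}-G/\tau$ and hence a polar factor, i.e., $U=X^{k+1}S$ with $S=(U^\tT U)^{1/2}$, see \cite[Chapter~8]{Higham08}. For unit vectors $w$ we have $\|Uw\|\ge(1+\alpha)-\alpha-B/\tau$, so that $S-I\succeq-\frac B\tau I$. If $Y^\tT Y=I$, then $E\coloneqq Y-X^{k+1}$ satisfies $(X^{k+1})^\tT E+E^\tT X^{k+1}=-E^\tT E$. Therefore the subgradient $\tau(U-X^{k+1})$ produced by the projection obeys
\[
\langle\tau(U-X^{k+1}),E\rangle=-\tfrac\tau2\tr\big((S-I)E^\tT E\big)\le\tfrac B2\|E\|_F^2 .
\]
Adding the subgradient inequalities of the convex terms and of the $L$-weakly convex function $H$ gives \eqref{eq:curv}.
\end{proof}

\begin{Remark}[Some Condition on $f$ and $g$ Is Needed]\label{rem:star}
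Fix $\alpha\in(\frac12,1)$ and a small $\omega$ with $2\pi/\omega\in\N$. On a single block $\C\cong\R^2$, let $H(x)=\frac12|x|^2$ and let $f$ be the indicator function of the union of the segments $[0,\e^{\ii j\omega}]$, $j\in\N$. Every normal vector $w$ at $x$ satisfies $\langle w,x\rangle\ge0$, so \eqref{eq:eb} holds with $\mu=\frac12$. The point $y=1+\alpha(1-\e^{-\ii\omega})$ satisfies
\[
\arg y=\alpha\omega+O(\omega^2)\in(\tfrac\omega2,\tfrac{3\omega}2),\qquad\re(\e^{-\ii\omega}y)=1+\tfrac{3\alpha-1}2\omega^2+O(\omega^4)>1 .
\]
Hence all points near $y$ are projected to $\e^{\ii\omega}$. For all sufficiently large $\tau$, the sequence $x^k=\e^{\ii k\omega}$ therefore satisfies the iPALM recursion, although $F(x^k)-\uF=\frac12$. \hfill$\Box$
\end{Remark}

\subsection{Auxiliary Estimates}

To treat sublinear and linear rates together, we fix $0\le\varepsilon\le\frac14\min(\gamma,\rho)$ and deterministic weights with
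\[
\omega_{-1}=\omega_0=1,\qquad\omega_k\le\omega_{k+1}\le(1+\varepsilon)\omega_k .
\]
We write $F_k\coloneqq\E F(x^k)-\uF$ and $S_T\coloneqq\sum_{k=0}^{T-1}\omega_k\E\|d^{k+1}\|^2$, as well as
\[
\Delta\coloneqq F(x^0)-\uF+\frac{4\,\E\Upsilon_0}{\rho(1-\vartheta)^2\tau},\qquad\Delta_\varepsilon\coloneqq\Delta+\sum_{k=0}^\infty\varepsilon\,\omega_kF_k\in[0,\infty].
\]
In particular, $\Delta_0=\Delta$.

\begin{Lemma}\label{lem:noise}
For an inertial variance-reduced estimator with memory $\vartheta$ the following holds.
\begin{enumerate}[(i)]
\item $\sum_{k=0}^{T-1}\omega_k\E\|e^k\|^2\le9VS_T+\frac2\rho\E\Upsilon_0$.
\item If $(u^k)_{k=t}^T$ is adapted and square integrable with $u^t=0$, then
\[
\Big|\sum_{k=t}^{T-1}\E\langle e^k,u^{k+1}\rangle\Big|\le\sum_{k=t}^{T-1}\E\big(\|\hat e^k\|\,\|u^{k+1}-u^k\|\big).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Since $\varepsilon\le\frac14$, we have $\sum_{k<T}\omega_k\E D_k\le4S_T$. Thus $U\coloneqq\sum_{k<T}\omega_k\E\Upsilon_k$ satisfies
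\[
U\le\E\Upsilon_0+(1+\varepsilon)\big((1-\rho)U+4V_\Upsilon S_T\big)\le\E\Upsilon_0+(1-\tfrac{3\rho}4)U+5V_\Upsilon S_T .
\]
The sum in question is at most $U+4V_1S_T$, which gives the claim.

(ii) Put $a_k\coloneqq\E\langle e^k,u^{k+1}\rangle$ and $b_k\coloneqq\E\langle e^k,u^{k+1}-u^k\rangle$. Then $a_t=b_t$, and conditioning gives $a_k=b_k+\vartheta a_{k-1}$ for $k>t$. Hence $(1-\vartheta)\sum_k|a_k|\le\sum_k|b_k|$.
\end{proof}

Part (ii) is the source of the acceleration. It pairs the error $e^k$ with the second difference $d^{k+1}-d^k$ instead of the step $d^{k+1}$. Second differences are dissipated with a weight of order $\tau$, whereas steps are dissipated only with weight $\gamma\tau$.

\begin{Proposition}\label{prop:energy}
Under Assumption~\ref{ass:main} we have for all $T\ge0$
\begin{align}
\omega_TF_T+\tfrac{\gamma\tau}3S_T&\le\Delta_\varepsilon,\label{eq:energy}\\
\tfrac1\tau\textstyle\sum_{k=0}^{T-1}\omega_k\E\|\hat e^k\|^2&\le\tfrac{\gamma\tau}{24}S_T+\tfrac12(\Delta-F_0).\label{eq:ehat}
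\end{align}
\end{Proposition}

\begin{proof}
Inequality \eqref{eq:ehat} follows from Lemma~\ref{lem:noise}(i) and $9W/\tau\le\gamma\tau/24$. Let $\Psi_k\coloneqq F(x^k)-\uF+\frac{\alpha\tau}2\|d^k\|^2$ and $a^k\coloneqq d^{k+1}-d^k$. We use \eqref{eq:curv} at $x^{k+1}$ with $y=x^k$ and insert \eqref{eq:v}. Since $2\langle a^k,d^{k+1}\rangle=\|d^{k+1}\|^2-\|d^k\|^2+\|a^k\|^2$, $\alpha\ge\frac12$ and $\ell\le\gamma\tau/2$, we obtain
\begin{equation}\label{eq:onestep}
\Psi_{k+1}-\Psi_k\le-\tfrac\tau4\|a^k\|^2-\tfrac34\gamma\tau\|d^{k+1}\|^2+\langle r^k-e^k,d^{k+1}\rangle .
\end{equation}
We multiply by $\omega_k$, take expectations and sum over $k<T$. As $\Psi_k\ge0$ and $\varepsilon\le\gamma/4$, the left-hand side is at least
\[
\omega_T\E\Psi_T-\Psi_0-\varepsilon\sum_{k<T}\omega_k\E\Psi_{k+1}\ge\omega_TF_T-F_0-(\Delta_\varepsilon-\Delta)-\tfrac{\gamma\tau}8S_T .
\]
By \eqref{eq:r}, the Cauchy--Schwarz inequality and $\varepsilon\le\frac18$, the terms with $r^k$ contribute at most $(\sqrt2+\sqrt{1+\varepsilon})LS_T\le\frac52LS_T\le\frac{\gamma\tau}8S_T$. For the terms with $e^k$ we apply Lemma~\ref{lem:noise}(ii) with $t=0$ and $u^k=\omega_{k-1}d^k$. Here $\|u^{k+1}-u^k\|\le\omega_k(\|a^k\|+\varepsilon\|d^{k+1}\|)$. By Young's inequality and \eqref{eq:ehat}, these terms contribute at most
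\[
\sum_{k<T}\omega_k\E\Big(\tfrac2\tau\|\hat e^k\|^2+\tfrac\tau4\|a^k\|^2+\tfrac{\tau\varepsilon^2}4\|d^{k+1}\|^2\Big)
\le\tfrac\tau4\sum_{k<T}\omega_k\E\|a^k\|^2+\big(\tfrac1{12}+\tfrac1{128}\big)\gamma\tau S_T+\Delta-F_0 .
\]
The terms with $a^k$ cancel against those in \eqref{eq:onestep}, and $\frac34-\frac18-\frac18-\frac1{12}-\frac1{128}\ge\frac13$.
\end{proof}

Bounding $\|v^k\|$ by \eqref{eq:v} and \eqref{eq:energy} would give a rate with a constant of order at least $\tau$. To reach the smaller constant $\gamma\tau$, we compare a whole window of iterates with one proximal step of $F$. From now on, let
\[
\sigma\coloneqq30\gamma^2\tau,\qquad m\coloneqq\lceil1/\gamma\rceil,\qquad\psi_j\coloneqq1-\tfrac{|j-m|}m,\quad j=0,\dots,2m .
\]
Then $m\ge2$, $1\le\gamma m\le\frac32$, $\sum_j\psi_j=m$ and $\sum_jj\psi_j=m^2$.

\begin{Lemma}\label{lem:window}
Under Assumption~\ref{ass:main} we have for all $t\ge0$
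\[
m\,\E\Gamma_\sigma(x^t)\le\sum_{j=0}^{2m}\psi_j(F_t-F_{t+j})+39\tau\sum_{k=t}^{t+2m}\E\|d^k\|^2+\frac1\tau\sum_{k=t}^{t+2m-1}\E\|\hat e^k\|^2 .
\]
\end{Lemma}

\begin{proof}
Choose $\bar x\in\prox^F_\sigma(x^t)$ as a measurable function of $x^t$ \cite[Theorem~14.37]{RW98}. It is square integrable, since $\frac\sigma2\|\bar x-x^t\|^2\le F(x^t)-\uF$. Put $t'\coloneqq t+2m$ and
\[
u^k\coloneqq\psi_{k-t}(x^k-\bar x),\qquad Z\coloneqq\sum_{k=t}^{t'}\big(\|d^k\|^2+\gamma^2\|x^k-\bar x\|^2\big).
\]
Then $u^t=u^{t'}=0$ and $\|u^{k+1}-u^k\|\le\|d^{k+1}\|+\gamma\|x^{k+1}-\bar x\|$, so that $\sum_{k=t}^{t'-1}\|u^{k+1}-u^k\|^2\le2Z$. Using \eqref{eq:curv} with $y=\bar x$ and $\ell\le\gamma^2\tau$, we get
\[
\sum_{j=0}^{2m}\psi_j\big(F(x^{t+j})-F(\bar x)\big)\le\sum_{k=t}^{t'-1}\langle v^{k+1},u^{k+1}\rangle+\tfrac\tau2Z .
\]
We insert \eqref{eq:v} and estimate its parts, with all sums running over $t\le k<t'$. Summation by parts yields
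\[
-\alpha\tau\sum\langle d^{k+1}-d^k,u^{k+1}\rangle=\alpha\tau\sum\langle d^k,u^{k+1}-u^k\rangle\le\sqrt2\,\tau Z .
\]
By \eqref{eq:r} and the Cauchy--Schwarz inequality,
\[
\sum\langle r^k-\gamma\tau d^{k+1},u^{k+1}\rangle\le\big(\tfrac52L+\gamma\tau\big)\tfrac{Z}{2\gamma}\le\tfrac9{16}\tau Z .
\]
Lemma~\ref{lem:noise}(ii) and Young's inequality give $-\sum\E\langle e^k,u^{k+1}\rangle\le\frac1\tau\sum\E\|\hat e^k\|^2+\frac\tau2\E Z$. As $\frac12+\sqrt2+\frac9{16}+\frac12\le3$, we arrive at
\[
\sum_{j=0}^{2m}\psi_j\,\E\big(F(x^{t+j})-F(\bar x)\big)\le3\tau\,\E Z+\tfrac1\tau\sum\E\|\hat e^k\|^2 .
\]
Next, $\|x^{t+j}-\bar x\|^2\le2\|x^t-\bar x\|^2+2j\sum_{k=t}^{t'}\|d^k\|^2$. With $2m+1\le\frac52m$ and $\gamma m\le\frac32$ this implies
\[
3\tau Z\le m\,\tfrac\sigma2\|x^t-\bar x\|^2+39\tau\sum_{k=t}^{t'}\|d^k\|^2 .
\]
The claim follows from $F(\bar x)+\frac\sigma2\|x^t-\bar x\|^2=F(x^t)-\Gamma_\sigma(x^t)$.
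\end{proof}

\begin{Proposition}\label{prop:gapsum}
Under Assumption~\ref{ass:main} we have $\sum_{t=0}^\infty\omega_t\,\E\Gamma_\sigma(x^t)\le350\,\Delta_\varepsilon/\gamma$.
\end{Proposition}

\begin{proof}
We may assume $\Delta_\varepsilon<\infty$. Multiply the inequality of Lemma~\ref{lem:window} by $\omega_t/m$ and sum over $t<T$. By \eqref{eq:energy} and $\omega_{t+j}-\omega_t\le j\varepsilon\omega_{t+j}$,
\[
\sum_{t<T}\omega_t(F_t-F_{t+j})\le\sum_{t<j}\omega_tF_t+\sum_{t<T}(\omega_{t+j}-\omega_t)F_{t+j}\le2j\Delta_\varepsilon .
\]
So the function values contribute at most $2m\Delta_\varepsilon\le3\Delta_\varepsilon/\gamma$. Since the weights are nondecreasing, \eqref{eq:ehat} bounds the other two contributions by
\[
39\cdot\tfrac52\cdot\tfrac98\,\tau S_\infty+\tfrac{\gamma\tau}{12}S_\infty+\Delta\le110\,\tau S_\infty+\Delta .
\]
By \eqref{eq:energy}, this is at most $331\Delta_\varepsilon/\gamma$. Now let $T\to\infty$.
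\end{proof}

\subsection{Convergence Rates}

We begin with the counterpart of \cite[Theorem~5.5]{HS2020}. Its second part converts the gap $\Gamma_\sigma$ into a small subgradient by some non-inertial steps, whose number does not depend on $T$.

\begin{Theorem}[Sublinear Convergence]\label{thm:sub}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}[(i)]
\item We have $\sum_{k=1}^\infty\E\dist(0,\partial F(x^k))^2<\infty$.
\item Put $T_0\coloneqq\lceil(L+6\sqrt V)/\sigma\rceil$ and draw $t$ uniformly from $\{0,\dots,T-1\}$. Restart iSPALM at $x^t$ with zero inertial parameters, step parameter $\tau_0\coloneqq3\sigma T_0$ and an estimator reinitialized so that $\Upsilon_0=0$. If $\hat x$ is drawn uniformly from the first $T_0$ new iterates, then
\[
\E\dist(0,\partial F(\hat x))^2\le C\,\frac{\gamma\tau\,\Delta}{T}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
We take $\varepsilon=0$. Part (i) follows from \eqref{eq:v}, \eqref{eq:r} and Proposition~\ref{prop:energy}.

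For (ii), we condition on the starting point $x$ of the second run and let $x^k,d^k,e^k,v^k$ refer to this run. The minimality of the proximal points and the descent lemma give
\[
F(x^{k+1})\le F(x^k)-\tfrac{\tau_0-L}2\|d^{k+1}\|^2-\langle e^k,d^{k+1}\rangle .
\]
With $S\coloneqq\sum_{k<T_0}\E\|d^{k+1}\|^2$, Lemma~\ref{lem:noise}(i) yields
\[
\E F(x^{T_0})\le F(x)-\tfrac12(\tau_0-L-6\sqrt V)S\le F(x)-\sigma T_0S .
\]
On the other hand, the definition of $\Gamma_\sigma$ shows
\[
\E F(x^{T_0})\ge F(x)-\Gamma_\sigma(x)-\tfrac\sigma2\E\|x^{T_0}-x\|^2\ge F(x)-\Gamma_\sigma(x)-\tfrac{\sigma T_0}2S .
\]
Hence $\sigma T_0S\le2\Gamma_\sigma(x)$. By \eqref{eq:v}, \eqref{eq:r} and Minkowski's inequality,
\[
\frac1{T_0}\sum_{k=1}^{T_0}\E\|v^k\|^2\le\frac{(\tau_0+\sqrt2L+3\sqrt V)^2}{T_0}S\le\big(\tfrac92\big)^2\sigma^2T_0S\le41\,\sigma\,\Gamma_\sigma(x).
\]
It remains to average over the starting point, using Proposition~\ref{prop:gapsum} and $\sigma/\gamma=30\gamma\tau$.
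\end{proof}

The next theorem is the counterpart of the main result \cite[Theorem~5.6]{HS2020}. It concerns the last iterate of Algorithm~\ref{alg:ispalm}, without any restart.

\begin{Theorem}[Linear Convergence]\label{thm:lin}
Let Assumption~\ref{ass:main} and the error bound \eqref{eq:eb} hold. Then for all $T\ge0$,
\[
\E F(x^T)-\uF\le2\Delta\,\exp\Big(-\frac{c\,T}{1/\rho+1/\gamma+\mu\gamma\tau}\Big).
\]
\end{Theorem}

\begin{proof}
Put $A\coloneqq350(2+8\mu\sigma)/\gamma=O(1/\gamma+\mu\gamma\tau)$. For all admissible weights, Lemma~\ref{lem:gap} and Proposition~\ref{prop:gapsum} give
\begin{equation}\label{eq:absorb}
\sum_{k=0}^\infty\omega_kF_k\le A\,\Delta_\varepsilon .
\end{equation}
The choice $\varepsilon=0$ shows $\sum_kF_k<\infty$. Now take $\varepsilon\coloneqq\min(\frac\rho4,\frac1{2A})\le\frac\gamma4$ and $\omega_k\coloneqq(1+\varepsilon)^{\min(k,T)}$ for $k\ge0$. These weights are bounded, so $\Delta_\varepsilon$ is finite. By \eqref{eq:absorb} we have $\Delta_\varepsilon\le\Delta+\frac12\Delta_\varepsilon$. Hence \eqref{eq:energy} yields $(1+\varepsilon)^TF_T\le\Delta_\varepsilon\le2\Delta$.
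\end{proof}

\begin{Corollary}[Accelerated Rates]\label{cor:main}
Let the estimator be inertial variance-reduced with memory $\vartheta$, and let one of the cases of Lemma~\ref{lem:curv} apply. Choose any $\beta_i^k\in[0,1]$ and
\[
K\coloneqq\max\big\{20L,\ 2\ell,\ 6(W\ell)^{1/3}\big\},\qquad\alpha\coloneqq1-\frac\ell K,\qquad\tau\coloneqq\frac{K^2}\ell .
\]
Then the point $\hat x$ of Theorem~\ref{thm:sub} satisfies $\E\dist(0,\partial F(\hat x))^2\le CK\Delta/T$. If \eqref{eq:eb} holds and $\ell\ge1/\mu$, which can be arranged by enlarging $\ell$, then
\[
\E F(x^T)-\uF\le2\Delta\,\exp\Big(-\frac{c\,T}{1/\rho+\mu K}\Big).
\]
\end{Corollary}

\begin{proof}
We have $\gamma\le\frac12$, $\gamma\tau=K$, $\gamma^2\tau=\ell$ and $\gamma\tau^2=K^3/\ell\ge216W$, so Assumption~\ref{ass:main} holds. If $\ell\ge1/\mu$, then $1/\gamma\le\mu K$.
\end{proof}

\begin{Remark}[Finite Sums]\label{rem:complexity}
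Consider the setting of Proposition~\ref{prop:est} with $1/\mu\le\ell\le M$. By Corollary~\ref{cor:main}, the expected number of component gradients needed to reduce $\E F(x^k)-\uF$ by a factor $\epsilon\le\frac12$ is
\begin{align*}
&O\Big(\big(n+\mu M+\mu(nM)^{2/3}\ell^{1/3}\big)\log\tfrac1\epsilon\Big)&&\text{for SAGA and loopless SVRG},\\
&O\Big(\big(n+\mu M+\mu(nM)^{3/4}\ell^{1/4}\big)\log\tfrac1\epsilon\Big)&&\text{for SARAH}.
\end{align*}
For SARAH we took $b=\lceil n^{3/4}(\ell/M)^{1/4}\rceil$ and $p=n/b$, so that $W\le12n^3M^2/b^4$ and one iteration costs $O(b)$ on average. The constant $L+\sqrt V$ leads to $O((n+\sqrt n\,\mu M)\log\frac1\epsilon)$ with SARAH. Our bounds are of smaller order for $\ell\ll M/\sqrt n$ and $\ell\ll M/n$, respectively, by a factor of up to $\sqrt n$.

Without the error bound, for convex $f,g$ and $\ell=M$, the SAGA variant reaches $\E\dist(0,\partial F(\hat x))^2\le\epsilon^2$ with $O(n+n^{2/3}M\Delta/\epsilon^2)$ component gradients and batch size one. The non-inertial analysis in \cite{RSPS2016} uses batches of size $n^{2/3}$ for this order. \hfill$\Box$
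\end{Remark}

%---------------------------------------
\section{Sharpness of the Rate}\label{sec:lower}
%---------------------------------------

Fix $1/\mu\le\ell\le L$, $V\ge0$ and $\rho\in(0,1]$. An \emph{admissible instance} consists of
\begin{itemize}
\item an $\ell$-weakly convex function $F=H$, with $f=g=0$, which has an $L$-Lipschitz gradient and satisfies \eqref{eq:eb},
\item an unbiased inertial variance-reduced estimator with constants $V_1=V$, $V_\Upsilon=0$ and $\rho$,
\item a starting point.
\end{itemize}
Consider iSPALM with constant parameters $\alpha\in[0,1)$, $\beta_i^k=\beta\in[0,1]$ and $\tau>0$. We say that these parameters have the \emph{time constant} $N\ge1$ if
\[
\limsup_{k\to\infty}\big(\E F(x^k)-\uF\big)^{1/k}\le\big(1-\tfrac1N\big)^2
\]
on every admissible instance. We will use the following interpolation result of Taylor, Hendrickx and Glineur \cite[Theorem~4]{THG2017}.

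\begin{Lemma}\label{lem:interp}
Let $L'>0$, and let finitely many pairs of vectors $(X_j,Y_j)$ satisfy $\langle Y_j,X_j-X_i\rangle\ge\frac1{2L'}\|Y_i-Y_j\|^2$ for all $i,j$. Then there is a convex function $H_1$ with $L'$-Lipschitz gradient such that $H_1(X_j)=0$ and $\nabla H_1(X_j)=Y_j$ for all $j$.
\end{Lemma}

\begin{Theorem}[Optimal Time Constant of iSPALM]\label{thm:lower}
If the parameters $(\alpha,\beta,\tau)$ have the time constant $N$, then
\[
N\ge c\Big(\frac1\rho+\mu L+\mu(V\ell)^{1/3}+\mu\sqrt{(1-\alpha)V}\Big).
\]
Consequently, the best time constant over all parameters is $\Theta\big(1/\rho+\mu L+\mu(V\ell)^{1/3}\big)$, while $\alpha\le\frac12$ forces $N\ge c\mu\sqrt V$.
\end{Theorem}

\begin{proof}
The matching upper bound is Corollary~\ref{cor:main} with $W=V$. For the lower bound we multiply $H$, its estimator and $\tau$ by $\mu$. Thus we may assume $\mu=1\le\ell\le L$.

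An estimator with an arbitrary fixed error $e^0$ and $e^k=0$ for $k\ge1$ is admissible, with $\Upsilon_0=\|e^0\|^2$. So we can prescribe $x^0$ and $x^1$, and every solution of the iPALM recursion arises from an admissible instance. If one also wants $\E e^0=0$, one can give $e^0$ a random sign, which costs at most a factor $\frac12$ in $\E F(x^k)-\uF$. Below, all signs $\pm$ are independent and uniformly distributed.

\medskip
1. \emph{Scalar quadratics.} Let $H=\frac a2x_1^2$ with $a\in[1,L]$, and drop the block index. With $h\coloneqq a/\tau$ and $\alpha'\coloneqq\alpha-\beta h$ the iteration reads
\begin{equation}\label{eq:scalar}
d^{k+1}-\alpha'd^k+hx^k=-e^k/\tau .
\end{equation}
The roots $\zeta_1,\zeta_2$ of its characteristic polynomial $\chi(\zeta)=(\zeta-1)(\zeta-\alpha')+h\zeta$ must have modulus at most $1-\frac1N$. Hence $|\alpha'|=|\zeta_1\zeta_2|\le1-\frac1N$ and $0<\chi(-1)\le4-h$. For $a=L$ this gives $\tau>L/4$. From now on let $a=1$ and $\gamma'\coloneqq1-\alpha'=\gamma+\beta/\tau$. Then
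\[
\gamma'\ge\frac1N,\qquad\gamma'\tau\le\frac{\chi'(1)}{\chi(1)}=\frac1{1-\zeta_1}+\frac1{1-\zeta_2}\le2N .
\]
The errors $e^k=\pm(1-\rho)^{k/2}$ are admissible with $\Upsilon_k=(1-\rho)^k$. They give $\E(x^{k+1})^2\ge(1-\rho)^k/\tau^2$, whence $N\ge1/\rho$.

Next take $x^0=0$, $x^1=1$ and $e^k=\pm\sqrt Vd^k$ for $k\ge1$. Put $I_k\coloneqq\frac{1+\alpha'}2(d^k)^2+hx^kx^{k-1}$. Multiplying \eqref{eq:scalar} by $d^{k+1}+d^k$ and taking expectations, we find
\[
\E I_{k+1}-\E I_k+\tfrac{\gamma'}2\E(d^{k+1}+d^k)^2=\tfrac V{\tau^2}\E(d^k)^2 .
\]
By hypothesis all terms decay geometrically, and $I_1>0$. Summation over $k\ge1$ yields $V\le2\gamma'\tau^2$. In particular, $(1-\alpha)V\le2(\gamma'\tau)^2\le8N^2$.

It remains to show $N\ge cL$ and $N^3\ge cV\ell$. If $\gamma\tau<1$, then $\gamma'\tau\le2$ and so $\tau\le2N$. Thus $L\le8N$ and $V\le8N$, and both claims follow. We may therefore assume $\gamma\tau\ge1$. Then $\gamma'\le2\gamma$, and we have
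\begin{equation}\label{eq:nec}
\tau>\tfrac L4,\qquad\gamma\ge\tfrac1{2N},\qquad\gamma\tau\le2N,\qquad V\le4\gamma\tau^2 .
\end{equation}
In the next two steps, $\delta>0$ is a sufficiently small absolute constant.

\medskip
2. \emph{The alternating updates force $N>\delta^2L$.} Suppose that $N\le\delta^2L$, so that $L\ge\delta^{-2}$.

We first show that $\beta$ is close to $\frac12$. Let $a\coloneqq L/2$ and $H=\frac a2(x_1^2+x_2^2)-(a-1)x_1x_2$, whose Hessian has the eigenvalues $1$ and $L-1$. For $\zeta>0$, the sequence $x^k=(\zeta^k,\zeta^{k+1/2})$ solves the iPALM recursion if
\[
\phi(\zeta)\coloneqq\tau(\zeta-1)(\zeta-\alpha)+a\big((1+\beta)\zeta-\beta\big)-(a-1)\zeta^{3/2}=0 .
\]
Choose $t$ with $|t|=\frac1{2N}$ and $t(\beta-\frac12)\le0$. From $(1+t)^{3/2}\ge1+\frac32t$ and \eqref{eq:nec} we get
\[
\phi(1+t)\le\tau t(t+\gamma)+1+\tfrac32t+at\big(\beta-\tfrac12\big)\le4-\tfrac{L}{4N}\big|\beta-\tfrac12\big| .
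\]
Since $\phi(1)=1$ and $\phi$ has no root larger than $1-\frac1N$, it follows that $|\beta-\frac12|\le16N/L\le16\delta^2$.

For such $\beta$ we construct a cycle in $\C\times\C$. As $\delta L/\tau\le4\delta$, there is $\omega\in(0,2\sqrt\delta]$ with $2\pi/\omega\in\N$ and $\lambda\coloneqq\tau\omega^2\in[\delta L/4,\delta L]$. Then $\lambda\ge2$, and \eqref{eq:nec} gives $\gamma\le8\delta\omega^2$. Put $\xi\coloneqq\e^{\ii\omega/2}$ and
\begin{align*}
\varphi&\coloneqq(1+\beta)\xi^{-1}-\beta\xi^{-3}-1=\ii(\beta-\tfrac12)\omega+O(\omega^2)=O(\sqrt\delta\,\omega),\\
G_0&\coloneqq-\tau(\xi-\xi^{-1})(1-\alpha\xi^{-2})=\lambda(1+O(\omega)).
\end{align*}
For the periodic sequence $x^k\coloneqq(\xi^{2k},\xi^{2k+1})$, the gradients are evaluated at $P_1^k=X_{2k+1}$ and $P_2^k=X_{2k+2}$, where
\[
X_j\coloneqq\xi^j\Big(U\,(1,1)-(-1)^j\tfrac\varphi2\,(1,-1)\Big),\qquad U\coloneqq1+\tfrac\varphi2 .
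\]
This sequence solves the iPALM recursion if $\nabla_{x_1}H(X_j)=\xi^jG_0$ for odd $j$ and $\nabla_{x_2}H(X_j)=\xi^jG_0$ for even $j$. Both conditions hold for $H=\frac12\|\cdot\|^2+H_1$, provided that $\nabla H_1(X_j)$ equals
\[
Y_j\coloneqq\xi^j\Big((\lambda-1)U\,(1,1)-(-1)^jZ\,(1,-1)\Big),\qquad Z\coloneqq G_0-\lambda-(\lambda+1)\tfrac\varphi2=O(\lambda\omega).
\]
The pairs $(X_j,Y_j)$ have the even period $4\pi/\omega$. For $i\ne j$ within one period we have $D\coloneqq|\xi^i-\xi^j|\ge\omega/4$. The subspaces $\C(1,1)$ and $\C(1,-1)$ are orthogonal, so
\begin{align*}
\langle Y_j,X_j-X_i\rangle&=(\lambda-1)|U|^2D^2+O(|Z||\varphi|)\ge\big(\tfrac14-O(\sqrt\delta)\big)\lambda D^2,\\
\tfrac1L\|Y_i-Y_j\|^2&=\tfrac1L\,O(\lambda^2D^2+|Z|^2)=O(\delta)\,\lambda D^2 .
\end{align*}
For small $\delta$, Lemma~\ref{lem:interp} provides $H_1$ with $L'=L/2$. Then $H$ is $1$-strongly convex with $L$-Lipschitz gradient, hence admissible. But $H(x^k)$ does not tend to $\min H$ along a nonconstant periodic sequence. This is a contradiction.

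\medskip
3. \emph{A slow spiral on a nonconvex function.} We claim that
\begin{equation}\label{eq:spiral}
N\ge c\,\tau\bar\omega,\qquad\text{where}\quad\bar\omega\coloneqq\delta\min\big(\sqrt\gamma,\sqrt{\ell/\tau}\big).
\end{equation}
If $\bar\omega<\gamma/\delta^2$, this follows from $\gamma\tau\le2N$. Otherwise set
\[
Q\coloneqq\big\lfloor\sqrt{\bar\omega/\gamma}\big\rfloor\ge\tfrac1{2\delta},\qquad\omega\coloneqq Q^2\gamma\in[\bar\omega/4,\bar\omega],\qquad R\coloneqq\lfloor\gamma\tau\omega/4\rfloor .
\]
If $R<1/\delta$, then $\tau\omega\le8/(\delta\gamma)\le16N/\delta$, and \eqref{eq:spiral} holds again. So let $R\ge1/\delta$ and define
\[
J\coloneqq QR,\qquad\eta\coloneqq\gamma/R,\qquad\nu\coloneqq\omega/J=Q\eta,\qquad s_1\coloneqq-\eta+\ii\omega,\qquad s_2\coloneqq-\eta+\ii\nu .
\]
Our function will depend only on the first block, which we write as $(u,w)\in\C^2$. Consider the points
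\[
z^k=(u_k,w_k)\coloneqq\big(\e^{s_1k}/J,\ \e^{s_2k}\big).
\]
Let $x^k$ arise from $z^k$ by dividing the $j$-th coordinate by $1+\beta-\beta\e^{-s_j}$. Then $z^k=x^k+\beta(x^k-x^{k-1})$, and $(x^k)_k$ solves the iPALM recursion if
\begin{equation}\label{eq:want}
\nabla H(z^k)=\big(G(s_1)u_k,\ G(s_2)w_k\big),\qquad G(s)\coloneqq-\tau\frac{(\e^s-1)(\e^s-\alpha)}{(1+\beta)\e^s-\beta}.
\end{equation}
For small $s$ we have $G(s)=-\tau s(s+\gamma)+O(\tau|s|^2(|s|+\gamma))$. For $y\in\{\omega,\nu\}$ this means
\[
G(-\eta+\ii y)=\tau\big(y^2+\eta(\gamma-\eta)\big)-\ii\,\tau y(\gamma-2\eta)+O(\tau y^2\omega).
\]
Since $\eta\le\delta\gamma$, $y\omega\le\delta^2\gamma$ and $\gamma\le4\delta^2\omega$, we conclude that
\begin{equation}\label{eq:G}
\begin{gathered}
\lambda_1\coloneqq\re G(s_1)\in[\tfrac12\tau\omega^2,2\tau\omega^2],\qquad0\le\re G(s_2)=O(\delta\lambda_1),\\
-\im G(s_1),\ -J\im G(s_2)\in[\tfrac12\gamma\tau\omega,2\gamma\tau\omega].
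\end{gathered}
\end{equation}
Define
\[
a_1\coloneqq\im G(s_1),\qquad a_2\coloneqq Q\big(a_1+J\im G(s_2)\big),\qquad\lambda_2\coloneqq\re G(s_2)-a_2/J .
\]
By \eqref{eq:G} and $Q\gamma=\omega/Q$ we have $|a_1|+|a_2|=O(\delta\lambda_1)$ and $4\le\gamma\tau\omega/R\le\lambda_2\le\lambda_1$.

Fix a smooth function $\kappa$ with support in $[\frac12,2]$ and $\kappa(1)=1$. We set $H\coloneqq q+\Pi$ with
\begin{gather*}
q\coloneqq\tfrac{\lambda_1}2|u|^2+\tfrac{\lambda_2}2|w|^2,\qquad
\Pi\coloneqq\frac{|w|^2}{J^2}\,\kappa\Big(\frac{J|u|}{|w|}\Big)\big(a_1\sin\theta_1+a_2\sin\theta_2\big),\\
\theta_1\coloneqq\arg u-J\arg w,\qquad\theta_2\coloneqq R\arg w+J\log|w|,
\end{gather*}
and $\Pi\coloneqq0$ if $uw=0$. The sines are well defined because $J$ and $R$ are integers. At $z^k$ we have $J|u_k|=|w_k|$, and $\theta_1\equiv\theta_2\equiv0$ modulo $2\pi$ since $\omega=J\nu$ and $R\nu=J\eta$. Using $\nabla\arg u=\ii u/|u|^2$ and $\nabla\log|w|=w/|w|^2$, we obtain
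\[
\nabla H(z^k)=\Big((\lambda_1+\ii a_1)u_k,\ \Big(\lambda_2+\frac{a_2}J+\ii\,\frac{Ra_2-Ja_1}{J^2}\Big)w_k\Big),
\]
which is \eqref{eq:want}.

It remains to check that $H$ is admissible. On the support of $\Pi$, the quantities $|u|$ and $|w|/J$ agree up to a factor $2$. As $R\le J$, the derivatives of order $j\in\{1,2\}$ of $J|u|/|w|$, $\log|w|$, $\theta_1$ and $\theta_2$ are $O(|u|^{-j})$ there. Hence $\Pi$ is smooth away from the origin and
\[
\|\nabla^j\Pi(u,w)\|=O\big(\delta\lambda_1|u|^{2-j}\big),\qquad j=0,1,2 .
\]
For small $\delta$ it follows that $\nabla H$ is Lipschitz continuous with constant $2\lambda_1\le4\delta^2\ell\le\ell$, that $\frac12q\le H\le2q$, and that $\|\nabla H\|\ge\frac12\|\nabla q\|$. Thus $\min H=0$ and
\[
H\le2q\le\tfrac1{\lambda_2}\|\nabla q\|^2\le\tfrac4{\lambda_2}\|\nabla H\|^2\le\|\nabla H\|^2 ,
\]
so $H$ is admissible. Along our trajectory, $H(x^k)^{1/k}\to\e^{-2\eta}$. Therefore $1-\eta\le\e^{-\eta}\le1-\frac1N$, i.e., $N\ge R/\gamma\ge\tau\omega/8$. This proves \eqref{eq:spiral}.

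\medskip
4. By \eqref{eq:spiral} we have $N^2\ge c\gamma\tau^2$ or $N^2\ge c\tau\ell$. In the first case, \eqref{eq:nec} and Step~2 give $N^3\ge cVL\ge cV\ell$. In the second case, \eqref{eq:nec} gives $N^3\ge c\,\tau\ell\cdot\gamma\tau\ge cV\ell$.
\end{proof}

\begin{Remark}
Step~2 uses exact gradients from $k=1$ on. Hence no constant parameters $(\alpha,\beta,\tau)$ give the deterministic iPALM an accelerated rate on all smooth strongly convex functions and for all initial pairs $(x^0,x^1)$. This is in contrast to the case of one block, where iPALM contains Nesterov's method. In the worst case, inertia therefore helps iSPALM only against the noise of the estimator. For $\ell=L\le\sqrt V$ and $1/\rho\le\mu L$, the gain over every $\alpha\le\frac12$ is at least of order $(V/L^2)^{1/6}$, which is unbounded. \hfill$\Box$
\end{Remark}

%---------------------------------------
\section{Conclusions}\label{sec:concl}
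%---------------------------------------

For weakly convex problems, we extended the convergence theory of iSPALM to all inertial parameters in $[\frac12,1)$ and showed that inertia improves its rates. For the class of unbiased variance-reduced estimators, the optimal time constant under the global error bound is $\Theta(1/\rho+\mu L+\mu(V\ell)^{1/3})$. The extension fails for arbitrary lower semicontinuous regularizers, see Remark~\ref{rem:star}.

Our lower bound is a worst case over a class of estimators, and it assumes constant parameters shared by both blocks. It does not decide whether the bounds of Remark~\ref{rem:complexity} are optimal for SAGA or SARAH individually, or whether the dependence of $W$ on the memory can be weakened. The absolute constants were not optimized, so the practical choice of the parameters calls for a separate numerical study.

\appendix
%---------------------------------------
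\section{Proof of Proposition \ref{prop:est}}\label{app:est}
%---------------------------------------

By Jensen's inequality, $\nabla H$ is $M$-Lipschitz continuous. Put $z^{-1}=P_i^{-1}\coloneqq x^0$. From $\|z_i^k-z_i^{k-1}\|\le2\|d_i^k\|+\|d_i^{k-1}\|$ we get
\begin{equation}\label{eq:P}
\sum_{i=1}^2\E_k\|P_i^k-P_i^{k-1}\|^2=\|z^k-z^{k-1}\|^2+\|d_2^k\|^2+\E_k\|d_1^{k+1}\|^2\le6D_k .
\end{equation}
When treating the second block, we first condition also on the update of the first block, so that $P_2^k$ is fixed.

(i) Both estimators store vectors $g_{ij}^k$, starting from $g_{ij}^0=\nabla_{x_i}h_j(x^0)$. For a uniformly drawn index $j$ they return
\[
\tilde\nabla_{x_i}H(P_i^k)=\nabla_{x_i}h_j(P_i^k)-g_{ij}^k+\frac1n\sum_{l=1}^ng_{il}^k .
\]
SAGA then overwrites $g_{ij}$ by $\nabla_{x_i}h_j(P_i^k)$ for the drawn index. Loopless SVRG does so for all indices at once, with probability $\frac1n$. In both cases the estimator is unbiased with variance at most $A_i^k\coloneqq\frac1n\sum_j\|\nabla_{x_i}h_j(P_i^k)-g_{ij}^k\|^2$. Let
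\[
\Upsilon_k\coloneqq\Big(1+\frac1{2n}\Big)\sum_{i=1}^2\frac1n\sum_{j=1}^n\|\nabla_{x_i}h_j(P_i^{k-1})-g_{ij}^k\|^2,
\]
so that $\Upsilon_0=0$. Young's inequality and \eqref{eq:P} give
\[
\E_k\|e^k\|^2\le\E_k(A_1^k+A_2^k)\le\Upsilon_k+6(1+2n)M^2D_k\le\Upsilon_k+18nM^2D_k .
\]
Each stored vector is overwritten with probability $\frac1n$. Hence
\[
\E_k\Upsilon_{k+1}=\big(1+\tfrac1{2n}\big)\big(1-\tfrac1n\big)\E_k(A_1^k+A_2^k)\le\big(1-\tfrac1{2n}\big)\Upsilon_k+18nM^2D_k ,
\]
and $V=18nM^2(1+2n)\le54n^2M^2$.

(ii) SARAH returns the exact partial gradient for $k=0$, and with probability $\frac1p$ for $k\ge1$. Otherwise it draws a uniform batch $\mathcal B$ of size $b$ and returns
\[
\tilde\nabla_{x_i}H(P_i^k)=\tilde\nabla_{x_i}H(P_i^{k-1})+\frac1b\sum_{j\in\mathcal B}\big(\nabla_{x_i}h_j(P_i^k)-\nabla_{x_i}h_j(P_i^{k-1})\big).
\]
In the latter case $e_i^k-e_i^{k-1}$ is centered with second moment at most $M^2\|P_i^k-P_i^{k-1}\|^2/b$. Together with \eqref{eq:P}, this shows
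\[
\E_ke^k=\big(1-\tfrac1p\big)e^{k-1},\qquad\E_k\|e^k\|^2\le\big(1-\tfrac1p\big)\|e^{k-1}\|^2+\tfrac{6M^2}bD_k .
\]
The claim follows with $\Upsilon_0=0$, $\Upsilon_k=\|e^{k-1}\|^2$ for $k\ge1$, and $V_1=V_\Upsilon=6M^2/b$. \hfill$\Box$

\end{document}
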